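# A Superlinear Lower Bound on $\varepsilon$-Nets for Linear Threshold Functions of Exponentially Small Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the binary cube, with the uniform measure, does not always have an $\varepsilon$-net of size $O(n/\varepsilon)$ for linear threshold functions. For $\varepsilon=2^{-\delta n}$, with any fixed $0<\delta<1$, every $\varepsilon$-net has at least $\frac n\varepsilon(\log\log\log n)^{1-o(1)}$ points. For $\varepsilon=n^R2^{-n}$, where $R$ is a large integer not exceeding $\frac12\ln\ln n$, we determine the optimal size up to a factor of $O(\log\log R)$: it lies between $\Omega(\frac n\varepsilon\cdot\frac{\log R}{\log\log R})$ and $O(\frac n\varepsilon\log R)$. We also show that for intersections of two threshold functions and $\varepsilon=2^{-\delta n}$, with fixed $0<\delta\le\frac12$, the general upper bound $O(\frac n\varepsilon\log\frac1\varepsilon)$ is tight.

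## 1 Introduction

An explicit construction is usually judged against the best object that exists. For $\varepsilon$-nets the standard benchmark is the theorem of Haussler and Welzl [HW87, BEHW89], which gives nets of size $O(\frac d\varepsilon\log\frac1\varepsilon)$ for set systems of VC dimension $d$. The logarithmic factor is known to be necessary for specially designed measures. Much less is known when the measure is fixed in advance and is highly symmetric.

In this paper we study the uniform measure on the binary cube $\mathcal B_n=\{0,1\}^n$. A *halfspace* is the set $\{x\in\mathcal B_n:\langle v,x\rangle\ge\theta\}$ of inputs accepted by a linear threshold function (LTF). A set $C\subseteq\mathcal B_n$ is an *$\varepsilon$-net for LTFs* if it meets every halfspace with at least $\varepsilon2^n$ points. We denote the smallest size of such a set by $\nu(n,\varepsilon)$, and we write $k=\log_2(1/\varepsilon)$ throughout.

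Rabani and Shpilka [RS10] constructed explicit $\varepsilon$-nets for LTFs of size $\mathrm{poly}(n,1/\varepsilon)$. They compared their construction to a bound of $O(n/\varepsilon)$ for random samples, and this bound is quoted again in [AJK+20]. It is a natural target, since linear algebra gives $\nu(n,\varepsilon)\ge(n-k)/(8\varepsilon)$ for $2\le k\le n$ (Fact 2.2). We know of no earlier lower bound of larger order than $n/\varepsilon$.

The VC dimension argument, however, yields only $O(nk/\varepsilon)$. We prove that the bound $O(n/\varepsilon)$ cannot be attained for all $\varepsilon$ by any construction, random or explicit. (The theorems of [RS10] do not rely on that bound.)

**Theorem 1.1.** *There exist universal constants $c,R_0>0$ such that the following holds for every integer $R\ge R_0$. If $\varepsilon\ge n^R2^{-n}$ and $k\ge\exp(e^R)$, then*
$$\nu(n,\varepsilon)\ge c\cdot\frac k\varepsilon\cdot\frac{\log R}{\log\log R}.$$

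Taking $R=\lfloor\ln\ln k\rfloor$ gives a superlinear bound for exponentially small $\varepsilon$.

**Corollary 1.2.** *For every fixed $0<\delta<1$ and $\varepsilon=2^{-\delta n}$,*
$$\nu(n,\varepsilon)=\Omega\left(\frac n\varepsilon\cdot\frac{\log\log\log n}{\log\log\log\log n}\right).$$

The dependence on $R$ in Theorem 1.1 is nearly optimal.

**Theorem 1.3.** *Let $n$ be sufficiently large, let $2\le R\le n^{1/10}$ be an integer, and let $\varepsilon\le n^R2^{-n}$. Then a random sample of $O(\frac n\varepsilon\log R)$ points is an $\varepsilon$-net for LTFs with probability at least $1-2^{-n}$.*

Thus, for $\varepsilon=n^R2^{-n}$ and $R_0\le R\le\frac12\ln\ln n$, the ratio between $\nu(n,\varepsilon)$ and $n/\varepsilon$ lies between $\Omega(\log R/\log\log R)$ and $O(\log R)$. In this range the Haussler–Welzl theorem bounds the ratio only by $O(n)$.

For intersections of two halfspaces a simpler argument gives a stronger bound.

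**Theorem 1.4.** *There exist universal constants $c,k_0>0$ such that if $k_0\le k\le n/2$, then every $\varepsilon$-net in $\mathcal B_n$ for intersections of two halfspaces has size at least*
$$c\cdot\frac k\varepsilon\cdot\max\left\{k,\frac n{\log n}\right\}.$$

This matches the upper bound $O(nk/\varepsilon)$ up to a constant when $k=\Theta(n)$, and up to $O(\log n)$ in the whole range.

We stress that Theorem 1.1 is superlinear in $n/\varepsilon$ only when $k$ is nearly proportional to $n$. We do not decide whether $\nu(n,\varepsilon)=O(n/\varepsilon)$ for $\varepsilon=1/\mathrm{poly}(n)$.

### 1.1 Proof technique

Let $C$ have density $p$ in the cube. A halfspace has about $n$ parameters, so we expect to be able to steer it around $n$ points of $C$. This gives an empty halfspace with about $n/p$ points. To do better we use the same parameters $L$ times, at $L$ different scales.

We view points as subsets of $[n]$. Our halfspace consists essentially of $L$ *levels*. A point of level $j$ is the union of an $r_j$-subset of a small set $U_j$ and an $R$-set whose weight, under a vector $w\in\mathbb R^n$, is about $\lambda_j$ or more standard deviations above the mean. Level $j$ reacts to changes in $w$ of relative size $1/\lambda_j$, and it barely notices much smaller ones. If the $\lambda_j$ grow quickly, we can therefore clear the levels one after another. We do so with a constrained random walk in the style of Bansal [Ban10] and Lovett and Meka [LM15].

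There are two obstacles. The first is that $w$ depends on $C$. Once the early levels are cleared, the points of $C$ might be concentrated exactly where $w$ places the next level. We prevent this by choosing $U_j$ at random, so that level $j$ sees $C$ smoothed by $r_j$ steps of the random walk on the cube. An energy increment argument, of the kind used to prove regularity lemmas, shows that for many values of $r_j$ the smoothed set has almost no peaks.

The second obstacle is that a halfspace containing the levels also contains mixtures of them, and these would normally outnumber the levels themselves. We take the $r_j$ to be distinct primes and give each element of $U_j$ the cost $1/r_j$. No mixture then has cost exactly $1$. The unused cost makes the mixtures so few that we can dispose of those in $C$ by fixing a small set of coordinates.

*Organization.* Section 2 contains basic facts on halfspaces, Gaussian estimates, and the smoothing lemma. In section 3 we treat intersections of two halfspaces. We prove the main lower bound in section 4 and the upper bound in section 5.

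### 1.2 Related works

Komlós, Pach, and Woeginger [KPW92] showed that the Haussler–Welzl bound is tight for abstract set systems. Alon [Alo12] gave the first superlinear bound for simple geometric ranges, namely lines in the plane, and Hoshen and Samotij [HS26] recently obtained the optimal bound for lines. Closest to our work are the tight bounds for halfspaces of Pach and Tardos [PT13] in $\mathbb R^4$ and of Kupavskii, Mustafa, and Pach [KMP16] in higher dimensions. These two works choose the point set, and their results do not transfer to the uniform measure on the cube.

On the sphere, an $\varepsilon$-net for caps is the same as a covering by caps of measure $\varepsilon$. For small $\varepsilon$, the coverings of Böröczky and Wintsche [BW03] have size $O(\frac n\varepsilon\log\log\frac1\varepsilon)$. Jones and McPartlon [JM19] proved a lower bound slightly below $n/\varepsilon$ for large caps. They use a discrepancy algorithm to increase the norm of a vector while keeping its inner products small. A single phase of our walk follows the same idea.

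## 2 Preliminaries

We identify points of $\mathcal B_n$ with subsets of $[n]$ and write $\oplus$ for addition modulo $2$. For a sequence $a=(a_1,\dots,a_r)\in[n]^r$ we put $e_a=\{a_1\}\oplus\dots\oplus\{a_r\}$. The *density* of $C\subseteq\mathcal B_n$ is $|C|/2^n$. We write $\log$ for the logarithm to base $2$.

### 2.1 Halfspaces

**Observation 2.1.**

1. *If $H$ is a halfspace, then so is every translate $x\oplus H$.*
2. *If $f_1,f_2$ are affine functions, then $\{f_1>0\}\cup\{f_1=0,\ f_2\ge0\}$ is a halfspace. In particular, the intersection of a halfspace with a subcube is a halfspace.*
3. *The projection of an $\varepsilon$-net to the first $m$ coordinates is an $\varepsilon$-net in $\mathcal B_m$. This holds both for halfspaces and for intersections of two halfspaces.*

For the second item, use the inequality $Mf_1+f_2\ge0$ with $M$ large.

**Fact 2.2.** *If $2\le k\le n$, then $\nu(n,\varepsilon)\ge(n-k)/(8\varepsilon)$.*

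*Proof.* Fix the first $j=\lfloor k\rfloor-2$ coordinates in any way. Suppose that the resulting subcube contains fewer than $n-j$ points of the net. Then a nonzero linear form in the free coordinates vanishes on these points. The form is nonzero on at least half of the subcube, so it or its negative is positive on at least a quarter. This gives an empty halfspace of measure at least $\varepsilon$. Hence the net has at least $2^j(n-j)$ points. □

### 2.2 Gaussian estimates

Let $g$ be a standard Gaussian variable and let $\Psi(x)=\Pr[g\ge x]$. The usual estimates of the Gaussian tail give
$$\frac x{2y}\,e^{-(y^2-x^2)/2}\le\frac{\Psi(y)}{\Psi(x)}\le e^{-(y^2-x^2)/2}\qquad(1\le x\le y).\tag{2.1}$$

The next fact follows from the reflection principle and the representation of a continuous martingale as a time-changed Brownian motion (see [RY99]).

**Fact 2.3.** *Let $X$ be a continuous martingale whose quadratic variation grows at rate at most $1$. Then for all $x,s>0$,*
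$$\Pr\Big[\max_{t\le s}X(t)\ge X(0)+x\Big]\le2\Psi(x/\sqrt s)\le e^{-x^2/(2s)}.$$

For $w\in\mathbb R^n$ and $a\in[n]^R$ put
$$V(w)=\frac{\|w\|_2^2}n,\qquad X_a(w)=\frac1{\sqrt R}\sum_{i=1}^Rw_{a_i}.$$
For a set $A$ we similarly put $X_A(w)=R^{-1/2}\sum_{i\in A}w_i$. We need a uniform version of Cramér's theorem on moderate deviations, and we include the standard proof.

**Lemma 2.4.** *Let $R$ be sufficiently large and let $\Lambda=R^{1/10}$. Let $w\in[-\Lambda,\Lambda]^n$ satisfy $\sum_iw_i=0$ and $V=V(w)\in[\frac12,2]$. Let $a\in[n]^R$ be uniform and independent of $g$. Then for $0\le s\le1$ and $1\le y\le3\Lambda$,*
$$\tfrac12\Psi(y)\le\Pr\left[X_a(w)+\sqrt s\,g\ge y\sqrt{V+s}\right]\le2\Psi(y).$$

*Proof.* The variable $W=(X_a(w)+\sqrt s\,g)/\sqrt{V+s}$ is distributed as $R^{-1/2}$ times a sum of $R$ independent copies of $\xi=(w_{a_1}+\sqrt s\,g)/\sqrt{V+s}$. The variable $\xi$ has mean $0$ and variance $1$. For $|u|\le3\Lambda/\sqrt R$ we have $\mathbb E[|\xi|^3e^{|u\xi|}]=O(\Lambda)$. Hence $\kappa(u)=\ln\mathbb E e^{u\xi}$ satisfies $\kappa'''(u)=O(\Lambda)$ in this range.

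Reweight each copy of $\xi$ by $e^{u\xi-\kappa(u)}$, where $u=y/\sqrt R$, and denote the new expectation by $\tilde{\mathbb E}$. Under the new measure $W$ has mean $y+O(y^2\Lambda/\sqrt R)$ and variance $1+O(y\Lambda/\sqrt R)$. By the Berry–Esseen theorem, the distribution function of $W-y$ is then within $O(y^2\Lambda/\sqrt R)$ of that of $g$. Moreover,
$$\Pr[W\ge y]=e^{R\kappa(u)-y^2}\,\tilde{\mathbb E}\left[e^{-y(W-y)}\mathbf 1_{W\ge y}\right],\qquad R\kappa(u)=\frac{y^2}2+O\left(\frac{y^3\Lambda}{\sqrt R}\right).$$
The function $z\mapsto e^{-yz}\mathbf 1_{z\ge0}$ has total variation $2$, and its Gaussian expectation is $e^{y^2/2}\Psi(y)=\Theta(1/y)$. Therefore $\Pr[W\ge y]/\Psi(y)=1+O(y^3\Lambda/\sqrt R)=1+O(1/\Lambda)$. □

### 2.3 Smoothing

Let $f:\mathcal B_n\to[0,\infty)$ have mean at most $1$, and define $h_r(x)=\mathbb E_{a\in[n]^r}f(x\oplus e_a)$. We write $z_+=\max\{z,0\}$.

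**Lemma 2.5.** *Let $R\ge1$ and let $\mathcal P$ be a set of $M$ positive integers. Choose $x\in\mathcal B_n$ and $r\in\mathcal P$ uniformly and independently. With probability at least $\frac12$,*
$$\mathbb E_{a\in[n]^R}\left[(h_r(x\oplus e_a)-16)_+\right]\le\frac{64R}M.$$

*Proof.* By concavity, the numbers $\Phi_r=\mathbb E_x\sqrt{h_r(x)}$ are nondecreasing in $r$ and lie in $[0,1]$. Since $h_{r+R}(x)=\mathbb E_ah_r(x\oplus e_a)$, the quantity
$$G_r(x)=\sqrt{h_{r+R}(x)}-\mathbb E_a\sqrt{h_r(x\oplus e_a)}$$
is nonnegative, and $\sum_{r\ge0}\mathbb E_xG_r(x)=\sum_{r\ge0}(\Phi_{r+R}-\Phi_r)\le R$. By Markov's inequality, with probability at least $\frac12$ we have both $G_r(x)\le4R/M$ and $\mu:=h_{r+R}(x)\le4$.

In this case $(h-16)_+\le4(\sqrt h-\sqrt\mu)^2$ for every $h\ge0$. The lemma follows because
$$\mathbb E_a\left(\sqrt{h_r(x\oplus e_a)}-\sqrt\mu\right)^2=2\sqrt\mu\,G_r(x)\le\frac{16R}M.\qquad\square$$

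## 3 Intersections of two halfspaces

We begin with Theorem 1.4, whose proof shows in a simple setting how one vector of weights can be used many times. As in [PT13], the empty range is chosen digit by digit.

Let $Z\subseteq\mathcal B_m$ be the set of solutions of a system of linear equations, and let $K\ge8$ be a power of $2$. We call $Z$ *$K$-flexible* if for every $E\subseteq Z$ with $|E|\le m/2$ there is $v\in\mathbb Z^m$ such that

- $\langle v,z\rangle=0$ for all $z\in E$,
- $|\langle v,z\rangle|\le K/8$ for all $z\in Z$, and
- $\langle v,z\rangle\ge1$ for at least $|Z|/4$ points $z\in Z$.

The set of the $m$ unit vectors is $8$-flexible: let $v$ be the sum of the unit vectors outside $E$.

The whole cube $\mathcal B_m$ is $K$-flexible for $K\ge8m^2$. Indeed, $(m+1)^m>(m^2+1)^{m/2}$, so two vectors in $\{0,\dots,m\}^m$ have the same inner products with all points of $E$. Take their difference, with the sign chosen as in Fact 2.2.

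**Lemma 3.1.** *Let $Z\subseteq\mathcal B_m$ be $K$-flexible, let $L\ge1$, and let $n\ge m+L(1+2\log K)$. Every $C\subseteq\mathcal B_n$ of density at most $p=m/(8|Z|)$ is disjoint from some intersection of two halfspaces that has at least $L|Z|/8$ points.*

*Proof.* Use the coordinates to encode $z\in\mathcal B_m$, $y\in\mathcal B_L$, and integers $u_i,u_i'\in[0,K)$ for $0\le i<L$, written in binary. Let $\Gamma$ be the set of points in which all other coordinates vanish and
$$z\in Z,\qquad\sum_jy_j=1,\qquad u_i+u_i'=(K-1)\sum_{j>i}y_j\quad(0\le i<L).$$
Taking a generic combination of these linear equations, we can write $\Gamma=\{f=0\}$ for a single affine function $f$. Applying Observation 2.1 with $f_1=f$ and with $f_1=-f$, we see that every subset of $\Gamma$ defined by two linear inequalities is an intersection of two halfspaces of $\mathcal B_n$.

Put $u=\sum_iu_iK^{L-i}$. In the *cell* $\Gamma_j=\Gamma\cap\{y_j=1\}$ we have $u=qK^{L-j+1}$ for an integer $q\in[0,K^j)$. The points of $\Gamma_j$ correspond bijectively to the pairs $(q,z)$ with $z\in Z$. Call a cell *good* if $C$ contains at most a $2p$ fraction of it. By averaging over the translates of $C$, we may assume that at least $L/2$ cells are good.

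We now choose $v_1,\dots,v_L$ in turn. Put $P_0=0$ and $P_j(z)=KP_{j-1}(z)+\langle v_j,z\rangle$, so that $|P_j|\le K^j/4$ on $Z$. At step $j$ consider the sets
$$\{(P_{j-1}(z)+\theta,\,z):z\in Z\},\qquad\theta\in\mathbb Z\cap[K^j/4,\,3K^j/4).$$
These are $K^j/2$ disjoint subsets of $\Gamma_j$. If $\Gamma_j$ is good, one of them, with parameter $\theta_j$, contains at most $4p|Z|=m/2$ points of $C$. Let $v_j$ be the vector that flexibility provides for the $z$-parts of these points. If $\Gamma_j$ is not good, put $v_j=0$ and $\theta_j=0$.

Let $H\subseteq\Gamma$ be the set whose part in $\Gamma_j$ is given by
$$\tfrac12K^{L-j}\le P_L(z)-u+\theta_jK^{L-j+1}\le\tfrac12K^{L-j+1}.$$
Every quantity that depends only on $j$ is a linear function of $y$, so $H$ is defined in $\Gamma$ by two linear inequalities. After division by $K^{L-j}$, the middle expression is within $\frac14$ of $K(P_{j-1}(z)+\theta_j-q)+\langle v_j,z\rangle$. Hence $(q,z)\in H$ if and only if $q=P_{j-1}(z)+\theta_j$ and $\langle v_j,z\rangle\ge1$. It follows that $H$ avoids $C$ and has at least $|Z|/4$ points in each good cell. □

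*Proof of Theorem 1.4.* Let $C$ be an $\varepsilon$-net. First let $Z$ be the set of unit vectors, with $K=8$ and $m=L=\lfloor k/8\rfloor$. Project $C$ to $n'=\lfloor k+\log(m^2/8)\rfloor$ coordinates. Since $8m\le n'\le n$ and $\varepsilon2^{n'}\le m^2/8$, Lemma 3.1 gives
$$|C|>2^{n'}/8\ge m^2/(128\varepsilon).$$

Next let $L=\lfloor k/(20\log n)\rfloor$. If $L=0$, then Fact 2.2 gives $|C|=\Omega(nk/(\varepsilon\log n))$. Otherwise let $m$ be the least integer with $L2^m/8\ge\varepsilon2^n$, let $Z=\mathcal B_m$, and let $K$ be the least power of $2$ with $K\ge8n^2$. Then $m\ge n/4$ and $n-m\ge k-4\ge L(1+2\log K)$. Lemma 3.1 gives
$$|C|>m2^{n-m}/8\ge mL/(128\varepsilon).\qquad\square$$

## 4 The main lower bound

In section 3 the second halfspace allowed us to impose equations. A single halfspace that contains $\{f=0\}$ in the same way also contains all of $\{f>0\}$, so we need a different construction. Theorem 1.1 will follow from the next statement.

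**Proposition 4.1.** *There is a universal constant $0<c_1\le1$ such that the following holds for all sufficiently large $R$ and all $n$ with $\ln n\ge e^R$. Let*
$$p=R!\cdot n^{0.9-R},\qquad L=\left\lfloor\frac{\ln R}{20\ln\ln R}\right\rfloor.$$
*Every $C\subseteq\mathcal B_n$ of density at most $p$ is disjoint from some halfspace with at least $c_1Ln/p$ points.*

In sections 4.1 and 4.2, $R,n,p,L$ are as in the proposition, and all implied constants are universal. We set
$$\ell=\ln R,\qquad\Lambda=R^{1/10},\qquad\lambda_j=\ell^{2j}\quad(j\in[L]),\qquad\eta=e^{-2\Lambda^2},\qquad\gamma=\tfrac1{200}.$$
Note that $\lambda_j\le\Lambda$, and so $\Psi(\lambda_j)\ge e^{-\Lambda^2}$.

### 4.1 Choosing the weights

The following lemma finds one vector $w$ that nearly avoids $L$ independent families of $R$-sets. A symmetric function on $[n]^R$ is also regarded as a function on $R$-sets.

**Lemma 4.2.** *Let $\mathcal E_1,\dots,\mathcal E_L$ be independent random families of $R$-subsets of $[n]$. Assume that for every $j$ and every symmetric $\varphi:[n]^R\to[0,1]$,*
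$$\mathbb E\sum_{A\in\mathcal E_j}\varphi(A)\le\frac{\gamma n}{\Psi(\lambda_j)}\left(\mathbb E_{a\in[n]^R}\,\varphi(a)+\eta\right).\tag{4.1}$$
*Then with probability at least $\frac12$ there exist $w\in\mathbb R^n$, thresholds $t_1,\dots,t_L$, and a set $J\subseteq[L]$ with $|J|\ge L/2$ such that the following hold.*

1. *At most $n/R^3$ pairs $(j,A)$ satisfy $A\in\mathcal E_j$ and $X_A(w)\ge t_j$.*
2. *For every $j\in J$ and every $D\subseteq[n]$ with $|D|\le n/R^2$, the number of $R$-sets $A\subseteq[n]\setminus D$ with $X_A(w)\ge t_j$ is $\Omega(\Psi(\lambda_j)\,n^R/R!)$.*

*Proof.* We obtain $w$ from a random walk with $L$ phases. Phase $j$ lasts for time $\tau_j=\ell^2/\lambda_j^2$. The total time is at most $2/\ell^2$, and the time remaining after phase $j$ is
$$\sigma_j=\sum_{i>j}\tau_i\le\frac2{\ell^2\lambda_j^2}.$$

*The walk.* We start from a vector with sum $0$ whose entries are $\pm1$, except for one zero if $n$ is odd. Let $V_j$ be the value of $V(w)$ at the start of phase $j$, and put
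$$b_j=\lambda_j\sqrt{V_j+\tau_j},\qquad t_j=b_j+1/\lambda_j.$$
Let $B$ be a standard Brownian motion in $\mathbb R^n$, independent of the families. During phase $j$ we let $dw=\Pi\,dB$, where $\Pi$ is the orthogonal projection onto the space of vectors $z$ such that

- $\sum_iz_i=0$,
- $z_i=0$ for every $i$ with $|w_i|=\Lambda$, and
- $X_A(z)=0$ for every $A\in\mathcal E_j$ with $X_A(w)\ge b_j$.

If $V(w)$ ever reaches $\frac12$ or $2$, we halt the walk by setting $\Pi=0$ from then on. Within a phase constraints are only added, so $\Pi$ changes finitely many times and the walk is well defined. The vector $w$ always satisfies the hypotheses of Lemma 2.4. Given the families, each $X_A=X_A(w)$ is a martingale to which Fact 2.3 applies.

*Sets that reach the barrier.* Let $F_j(s)$ be the number of $A\in\mathcal E_j$ for which $X_A\ge b_j$ at some moment between the start of phase $j$ and $s$ time units later. Let $w'$ be the position of the walk at the start of phase $j$. Condition on the families and on the walk up to that moment. By Fact 2.3, a set $A\in\mathcal E_j$ is counted by $F_j(s)$ with probability at most
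$$\varphi_s(A)=\min\left\{1,\ 2\Psi\left(\frac{b_j-X_A(w')}{\sqrt s}\right)\right\}.$$
By Lemma 2.4, for $0<s\le\tau_j+\sigma_j$,
$$\mathbb E_a\varphi_s(a)\le2\Pr\left[X_a(w')+\sqrt s\,g\ge b_j\right]\le4\Psi\left(\frac{b_j}{\sqrt{V_j+s}}\right).$$
For $s\le\tau_j$ we have $b_j^2/(V_j+s)\ge\lambda_j^2+\lambda_j^2(\tau_j-s)/3$. For $s=\tau_j+\sigma_j$ we have $b_j^2/(V_j+s)\ge\lambda_j^2-1$.

The function $\varphi_s$ is determined by $w'$, which is independent of $\mathcal E_j$. We may therefore apply (4.1) to it. Using (2.1), we get
$$\mathbb EF_j(s)\le\gamma n\left(4e^{-\lambda_j^2(\tau_j-s)/6}+e^{-\Lambda^2}\right)\qquad(0\le s\le\tau_j),\tag{4.2}$$
$$\mathbb EF_j(\tau_j+\sigma_j)\le17\gamma n.\tag{4.3}$$
The case $s=0$ of (4.2) follows by monotonicity.

*The first property.* Let $w$ be the final position, and suppose that $A\in\mathcal E_j$ and $X_A(w)\ge t_j$. One possibility is that $A$ is counted by $F_j(0)$. By (4.2), the expected number of such sets is $O(ne^{-\ell^2/6})$.

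Otherwise $X_A\le b_j$ throughout phase $j$. Then there is a first moment, at or after the end of phase $j$, at which $X_A=b_j$. By (4.3), the expected number of sets in $\mathcal E_j$ for which such a moment exists is at most $n$. From this stopping time $X_A$ must rise by $1/\lambda_j$ within time $\sigma_j$. By Fact 2.3, this has conditional probability at most $e^{-\ell^2/4}$.

The expected number of pairs in the first property is thus $O(Lne^{-\ell^2/6})$, which is less than $n/R^4$. So the property fails with probability at most $1/R$.

*The growth of the norm.* By Itô's formula, $dV=\frac1n\operatorname{tr}\Pi\,dt+dM$, where $M$ is a martingale with $M(0)=0$ and total quadratic variation at most $8/n$. By Doob's inequality, $|M|\le n^{-1/4}$ at all times, except with probability $8/\sqrt n$. On this event the walk never halts.

Define
$$J=\left\{j\in[L]:\ \frac1n\int_0^{\tau_j}F_j(s)\,ds\le\frac1{\lambda_j^2}\right\}.$$
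By (4.2), the expectation of $\frac1n\int_0^{\tau_j}F_j(s)\,ds$ is at most $25\gamma/\lambda_j^2=1/(8\lambda_j^2)$. Hence $\Pr[j\notin J]\le\frac18$, and $|J|\ge L/2$ with probability at least $\frac34$.

With probability at least $\frac12$, therefore, the first property holds, $|M|\le n^{-1/4}$ throughout, and $|J|\ge L/2$. Fix such an outcome. At time $s$ of phase $j$ we have $\operatorname{tr}\Pi\ge n-1-2n/\Lambda^2-F_j(s)$, and in later phases $\operatorname{tr}\Pi\ge0$. So for $j\in J$ the final position satisfies
$$V(w)\ge V_j+\tau_j-\frac{3\tau_j}{\Lambda^2}-\frac1{\lambda_j^2}-2n^{-1/4}\ge V_j+\tau_j-\frac2{\lambda_j^2}.\tag{4.4}$$

*The second property.* Let $j\in J$ and $y=t_j/\sqrt{V(w)}$. Then $y\ge\lambda_j/2$, and (4.4) gives $y^2\le\lambda_j^2+O(1)$. By Lemma 2.4 and (2.1), a uniform $a\in[n]^R$ satisfies
$$\Pr[X_a(w)\ge t_j]\ge\tfrac12\Psi(y)=\Omega(\Psi(\lambda_j)).$$
Resampling one entry of $a$ changes $X_a(w)$ by at most $2\Lambda/\sqrt R$. Hence for each $i\in[R]$,
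$$\Pr[X_a(w)\ge t_j,\ a_i\in D]\le\frac{|D|}n\Pr\left[X_a(w)\ge t_j-\frac{2\Lambda}{\sqrt R}\right]=O\left(\frac{\Psi(y)}{R^2}\right),$$
again by Lemma 2.4 and (2.1). The probability that $a$ has a repeated entry is at most $R^2/n\le\Psi(y)/R$. Thus at least a $\Psi(y)/4$ fraction of all sequences have distinct entries, avoid $D$, and satisfy $X_a(w)\ge t_j$. This proves the second property. □

### 4.2 Constructing the halfspace

*Proof of Proposition 4.1.* Put $N=n^{1/10}$ and $Q=\exp(\sqrt{\ln n})$. Note that $pn^R/R!=n/N$.

**Step 1: the origin and the primes.** Apply Lemma 2.5 to $f=\mathbf 1_C/p$, with $\mathcal P$ the set of the first $M=\lceil64R/\eta\rceil$ primes. By Markov's inequality, the probability that $h_t(x)>Q$ for some $0\le t\le\ln n$ is at most $\frac14$. So there is a point $x$ for which this does not happen, and for which the conclusion of Lemma 2.5 holds for at least $M/4\ge L$ primes. After translating $C$ we may assume that $x=\emptyset$. We thus have distinct primes $r_1,\dots,r_L$ with
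$$\mathbb E_{a\in[n]^R}\left[(h_{r_j}(e_a)-16)_+\right]\le\eta\quad(j\in[L]),\qquad h_t(\emptyset)\le Q\quad(0\le t\le\ln n).\tag{4.5}$$
The $M$th prime is at most $M^2\le e^{5\Lambda^2}$. Therefore
$$\rho:=r_1\cdots r_L\le e^{5\Lambda^2L}\le e^{R/4}\le(\ln n)^{1/4}.$$

**Step 2: the levels.** Let $N_j$ be the least integer with $\binom{N_j}{r_j}\ge\gamma N/(32\Psi(\lambda_j))$. Since $4^{r_j}<\gamma N/32$, we have $N_j>2r_j$, and so
$$\frac{\gamma N}{32\Psi(\lambda_j)}\le\binom{N_j}{r_j}\le\frac{\gamma N}{16\Psi(\lambda_j)}\le Ne^{\Lambda^2}.\tag{4.6}$$
Choose sequences $u^j\in[n]^{N_j}$ uniformly and independently. For $S\subseteq[N_j]$ let $u^j(S)=\bigoplus_{i\in S}\{u^j_i\}$. Let $\mathcal E_j$ be the family of $R$-sets $A$ such that $A\oplus u^j(S)\in C$ for some $S$ of size $r_j$.

These families are independent. For fixed $A$ and $S$, the event $A\oplus u^j(S)\in C$ has probability $p\,h_{r_j}(A)$. Hence for every symmetric $\varphi:[n]^R\to[0,1]$,
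$$\mathbb E\sum_{A\in\mathcal E_j}\varphi(A)\le\binom{N_j}{r_j}\frac{pn^R}{R!}\,\mathbb E_a\left[\varphi(a)h_{r_j}(e_a)\right]\le\frac{\gamma n}{16\Psi(\lambda_j)}\left(16\,\mathbb E_a\varphi(a)+\eta\right),$$
by (4.5) and (4.6). So (4.1) holds.

Let $U_j$ be the set of entries of $u^j$, and let $U=\bigcup_jU_j$. We have $\sum_jN_j\le n^{1/5}$, so with probability at least $0.9$ all the entries of all the sequences are distinct. In that case define the *cost* of $Y\subseteq[n]$ by
$$\omega(Y)=\sum_{j=1}^L\frac{|Y\cap U_j|}{r_j}+2\,|Y\setminus U|.$$
We say that $Y$ has *level $j$* if it consists of $r_j$ elements of $U_j$ and $R$ elements outside $U$. Such a point has cost $2R+1$. We call $Y$ *stray* if $\omega(Y)\le2R+1$ and $Y$ belongs to no level.

**Step 3: counting stray points.** A *pattern* is a tuple $(S_1,\dots,S_L)$ with $S_j\subseteq[N_j]$. Its cost is $\sum_j|S_j|/r_j$. By (4.6),
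$$N_j^{r_j}\le r_j^{r_j}\binom{N_j}{r_j}\le QN.$$
So for $q\le2R+1$, each vector of sizes $(|S_1|,\dots,|S_L|)$ of cost at most $q$ is shared by at most $(QN)^q$ patterns. There are at most $(2R+2)^L\rho\le Q$ such vectors. Hence at most $Q(QN)^q$ patterns have cost at most $q$.

A stray point $Y$ is described by a pattern together with the set $A=Y\setminus U$, whose size $b$ is at most $R$. Here $t=b+\sum_j|S_j|\le(2R+1)\rho\le\ln n$. For a fixed pattern and a fixed $b$, the expected number of $b$-sets $A\subseteq[n]$ with $A\oplus\bigoplus_ju^j(S_j)\in C$ is at most $n^bp\,h_t(\emptyset)\le n^bpQ$. We sum this bound over the patterns that can occur, distinguishing two cases.

*Case* 1: $b=R$. The pattern has cost at most $1$. If its cost is exactly $1$, then multiplying by $\rho$ and reducing modulo $r_j$ shows that $r_j$ divides $|S_j|$ for every $j$. The point then belongs to a level. So the pattern of a stray point has cost at most $1-1/\rho$, and the sum is at most
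$$Q(QN)^{1-1/\rho}\,n^RpQ\le Q^3R!\cdot nN^{-1/\rho}\le Q^4n\exp\left(-\tfrac1{10}(\ln n)^{3/4}\right)\le\frac n{R^4}.$$

*Case* 2: $b<R$. The pattern has cost at most $2(R-b)+1$, and the sum is at most
$$Q(QN)^{2(R-b)+1}\,n^bpQ=Q^3R!\cdot n\left(\frac{Q^2N^2}n\right)^{R-b}\le n^{1-(R-b)/2}.$$

The total over all $b$ is at most $2n/R^4$, and the term for $b=0$ is at most $n^{1-R/2}$. By Markov's inequality, the following statements hold together with probability at least $0.8$: the entries of the sequences are distinct, $C$ contains at most $n/R^3$ stray points, and none of these points is a subset of $U$.

**Step 4: the halfspace.** Fix sequences for which both these statements and the conclusion of Lemma 4.2 hold. Let $w$, $t_j$, and $J$ be as in that lemma. Let $D$ consist of

- all elements of $U$,
- one element of $Y\setminus U$ for each stray point $Y\in C$, and
- one element of $A$ for each pair $(j,A)$ with $A\in\mathcal E_j$ and $X_A(w)\ge t_j$.

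Then $|D|\le3n/R^3\le n/R^2$. Let $H$ be the set of all $Y\subseteq U\cup([n]\setminus D)$ such that either $\omega(Y)<2R+1$, or
$$\omega(Y)=2R+1\quad\text{and}\quad X_{Y\setminus U}(w)\ge\sum_{j=1}^Lt_j\,\frac{|Y\cap U_j|}{r_j}.$$
By Observation 2.1, $H$ is a halfspace.

Suppose that $Y\in H\cap C$, and put $A=Y\setminus U$. Then $A\cap D=\emptyset$, so $Y$ is not stray. Hence $Y$ has some level $j$. It follows that $A\in\mathcal E_j$ and $X_A(w)\ge t_j$. But then $A$ meets $D$, a contradiction. So $H$ is disjoint from $C$.

Finally, we count the points of $H$ in the levels $j\in J$. By (4.6) and the second property in Lemma 4.2,
$$|H|\ge\sum_{j\in J}\binom{N_j}{r_j}\cdot\Omega\left(\Psi(\lambda_j)\frac{n^R}{R!}\right)=\Omega\left(LN\frac{n^R}{R!}\right)=\Omega\left(\frac{Ln}p\right).\qquad\square$$

### 4.3 Proof of Theorem 1.1

Replacing $R$ by $R-1$ affects only the constants, so we may assume that $\varepsilon2^n\ge n^{R+1}$. For $m\ge k$ put
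$$p_m=R!\cdot m^{0.9-R},\qquad s_m=\frac{c_1Lm}{p_m},$$
with $L$ and $c_1$ as in Proposition 4.1. The sequence $s_m$ is increasing. For $m=\lceil k\rceil$ we have $\varepsilon2^m<2\le s_m$, and for $m=n$ we have $\varepsilon2^n\ge n^{R+1}\ge s_n$. So there is an integer $m$ with $k\le m<n$ such that $\varepsilon2^m<s_m\le\varepsilon2^{m+1}$.

Let $C$ be an $\varepsilon$-net. Its projection to $\mathcal B_m$ meets every halfspace with at least $s_m$ points. Since $\ln m\ge e^R$, Proposition 4.1 shows that the projection has density greater than $p_m$. Therefore
$$|C|>p_m2^m\ge\frac{p_ms_m}{2\varepsilon}\ge\frac{c_1Lk}{2\varepsilon}.$$
This concludes the proof of Theorem 1.1. □

## 5 A nearly matching upper bound

We now prove Theorem 1.3. We show that a small halfspace keeps half of its points when its weights are rounded to a few values. The rounding is similar to the geometric grouping used in bin packing [KK82].

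**Lemma 5.1.** *Let $n$ be sufficiently large, let $2\le R\le n^{1/10}$, and let $1\le s\le n^R$, where $R$ and $s$ are integers. There is a family $\mathcal F$ of $R^{O(n)}$ subsets of $\mathcal B_n$, each of size at least $s/2$, such that every halfspace with at least $s$ points contains a member of $\mathcal F$.*

*Proof.* By breaking ties and moving the threshold, it suffices to consider a halfspace $H$ with exactly $s$ points. After a translation we have $H=\{Y:\sum_{i\in Y}v_i\le\theta\}$ with all $v_i\ge0$. Call the $d=\lceil n^{1/3}\rceil$ coordinates of least weight *light* and the others *heavy*. Number the heavy coordinates $1,2,\dots,n-d$ in nondecreasing order of weight.

Every member of $H$ has fewer than $6R$ heavy elements. Otherwise $H$ would contain every set of $6R$ light coordinates, and there are at least $(d/(6R))^{6R}>n^R$ of those.

Put $q=12R$. By averaging, there is a residue class modulo $q$ such that at least $s/2$ members of $H$ contain no heavy coordinate whose number lies in that class. Call these members *retained*. Let $\pi(i)$ be the $i$th heavy coordinate outside the class. Then $\pi(i)\ge i+\lfloor i/q\rfloor$.

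Partition the heavy coordinates into consecutive blocks, where the block that starts at $i$ ends at $i+\lfloor i/q\rfloor$. The last block may be cut short. There are $b=O(q\log n)$ blocks. Let $v'$ be obtained from $v$ by raising each heavy weight to the largest weight in its block, and let
$$H'=\Big\{Y:\sum_{i\in Y}v_i'\le\theta\Big\}\subseteq H.$$
We have $v_i'\le v_{\pi(i)}$ whenever $\pi(i)$ is defined. So replacing each heavy element $\pi(i)$ by $i$ maps the retained members injectively into $H'$. Thus $|H'|\ge s/2$.

Let $\mathcal F$ consist of all the sets $H'$ obtained in this way, translated back. To count them, note first that there are $2^n$ translations and at most $2^n$ choices of the light coordinates.

Next we count the assignments of the heavy coordinates to blocks. Complete the last block with dummy coordinates, obtaining $n'\le2n$ coordinates in all. The block containing position $i$ then has size at least $i/(2q)$. Using $m!\ge(m/e)^m$ for each block, we see that the number of assignments is at most
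$$\frac{n'!}{\prod_{i=1}^{n'}i/(2eq)}=(2eq)^{n'}=R^{O(n)}.$$

Given these choices, membership of $Y$ in $H'$ is a threshold function of $d+b=O(n^{1/3})$ integers between $0$ and $n$, namely the light bits of $Y$ and the numbers of its elements in the blocks. Halfspaces in $\mathbb R^{d+b}$ have VC dimension $d+b+1$. By the Sauer–Shelah lemma, there are at most $(n+1)^{O((d+b)^2)}=2^{O(n)}$ such functions. Hence $|\mathcal F|\le R^{O(n)}$. □

*Proof of Theorem 1.3.* Apply Lemma 5.1 with $s=\lceil\varepsilon2^n\rceil$. A set that meets every member of $\mathcal F$ is an $\varepsilon$-net. A sample of $m$ independent uniform points misses some member with probability at most $|\mathcal F|e^{-\varepsilon m/2}$. This is at most $2^{-n}$ for a suitable $m=O(\frac n\varepsilon\log R)$. □
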